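# CLT for High-Dimensional $R^2$ Statistics after an Optimal Monotone Transformation of the Response

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the limiting distribution of the $R^2$ statistic maximized over all monotone transformations of the response, when $p/n\to c\in(0,1)$. The population follows an independent components model with the dimension and sixth-moment conditions of Li and Hong (2024), and one latent component is an unknown increasing function of the response. A single central limit theorem covers all multiple correlations $\rho$ bounded away from one. It has a phase transition at $\rho^2=\{p\log n/(n(n-p))\}^{1/2}$. Below this level, the statistic behaves as under independence: it exceeds $p/n$ by about $2\{c(1-c)\log n/n\}^{1/2}$, and its asymptotic variance is half that of the ordinary $R^2$. Estimating the transformation is negligible on the $n^{-1/2}$ scale if and only if $\sqrt n\rho^2/\log n\to\infty$.

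*Key words and phrases:* High dimension, independent components model, monotone transformation, multiple correlation coefficient, phase transition.

## 1. Introduction

The multiple correlation between a response $y$ and a vector $\mathbf x\in\mathbb R^p$ depends on the scale on which $y$ is recorded. A version free of this choice is
$$\rho_p=\sup_{\phi\ \text{nondecreasing}}\ \max_{\alpha\in\mathbb R^p}\mathrm{Cor}\{\phi(y),\alpha'\mathbf x\}.\tag{1.1}$$
We denote its squared sample version by $R_\uparrow^2$. Fitting a regression by this criterion goes back to Kruskal (1965); see also Breiman and Friedman (1985). The cost of estimating a transformation within a parametric family is studied by Bickel and Doksum (1981). Kuriki (2005) treats inequality-restricted canonical correlations in fixed dimensions. For two independent scalar variables, Cao and Bickel (2020) prove a central limit theorem (CLT) for a correlation based on isotonic regression, which uses about $\log n$ degrees of freedom.

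We work in the regime
$$n\to\infty,\qquad c_n=p/n\to c\in(0,1).\tag{1.2}$$
Here, CLTs for the ordinary $R^2$ are due to Zheng et al. (2014) and Guo and Cheng (2022). Li and Hong (2024) unify them under an *independent components* (IC) model, and Hong, Li and Pan (2026) consider estimation for $p>n$. All these works fix the scale of the response in advance. For example, Li and Hong analyze survival times on the logarithmic scale. They also observe that the null limit $N\{0,2c(1-c)\}$ is free of the underlying distributions. Under independence, therefore, every fixed scale with enough moments gives the same limit. What happens when the data choose the scale?

We answer this question for an IC model in which the correctly scaled response is a latent component. We prove one CLT for $R_\uparrow^2$ that runs from independence, through a phase transition, to the CLT of Li and Hong. To our knowledge, no limiting distribution of $R_\uparrow^2$ under (1.2) has been published.

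The transition is of the type found by Baik, Ben Arous and Péché (2005), and by Bao et al. (2019) for canonical correlations. In contrast to those problems, the limit here is normal below, at, and above the threshold. The closest results for constrained quadratic forms assume Gaussian noise. Montanari and Richard (2016) obtain first-order limits over the nonnegative orthant. For general cones, Deshpande, Montanari and Richard (2014) give risk bounds, and Amelunxen and Lotz (2014) give one-sided comparison inequalities. Our problem requires the fluctuations, for a hat matrix built from non-Gaussian data.

Section 2 states the model and the CLT. Section 3 applies the CLT to testing and interval estimation. The Appendix contains the proofs.

## 2. Main Results

### 2.1. The maximized $R^2$ statistic

Let $(y_i,\mathbf x_i)$, $i=1,\ldots,n$, be an i.i.d. sample, relabeled so that $y_1<\cdots<y_n$. Let $\mathbf H$ be the orthogonal projection onto the span of the $p$ centered regressor columns. With $|\cdot|$ denoting the Euclidean norm,
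$$R_\uparrow^2=\max_{v\in\mathcal K}v'\mathbf Hv,\qquad \mathcal K=\Big\{v\in\mathbb R^n:\ v_1\le\cdots\le v_n,\ \sum_iv_i=0,\ |v|=1\Big\}.$$
The statistic depends on the responses only through their ranks.

### 2.2. CLT for the maximized statistic

Suppose that, for an unknown strictly increasing function $\phi_0$,
$$\phi_0(y)=w_0,\qquad \mathbf x=\boldsymbol\mu+\boldsymbol\gamma w_0+\mathbf A\mathbf w,\qquad \mathbf w=(w_1,\ldots,w_m)',\tag{2.1}$$
where $\mathbf A$ is a deterministic $p\times m$ matrix of rank $p$.

**Assumption 1.** *Condition (1.2) holds, and $\limsup m/n<1$.*

**Assumption 2.** *The variables $w_0,w_1,\ldots$ are independent with mean zero and variance one, and $w_0$ has a continuous distribution. Moreover, $\sup_k\mathbb Ew_k^6<\infty$, and $\sup_k\mathbb Ew_k^6I(|w_k|\ge\delta n^{1/3})\to0$ for each $\delta>0$.*

**Assumption 3.** $\limsup\rho_p<1$.

**Remark 1.** Model (2.1) says that $(\phi_0(y),\mathbf x)$ follows the IC model of Li and Hong (2024), with the response loading on one component. It contains their Model 1, every nonsingular normal law for $(\phi_0(y),\mathbf x)$, and every continuous response independent of an IC vector. Because $\mathrm{Cov}\{\mathbf x,\phi(y)\}=\boldsymbol\gamma\,\mathrm{Cov}\{w_0,\phi(y)\}$, the supremum in (1.1) is attained at $\phi_0$, and $\rho_p^2/(1-\rho_p^2)=\boldsymbol\gamma'(\mathbf{AA}')^{-1}\boldsymbol\gamma$.

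Let $R^2$ be the ordinary statistic computed from the unobserved values $\phi_0(y_i)$. Let $\kappa_0$ and $\kappa_1$ be the excess kurtoses of $w_0$ and $\boldsymbol\gamma'(\mathbf{AA}')^{-1}\mathbf{Aw}$, with $\kappa_1=0$ if $\boldsymbol\gamma=0$, and put $\kappa=\kappa_0+\kappa_1$. Under Assumptions 1 to 3, Theorem 1 of Li and Hong (2024) gives
$$\frac{\sqrt n\{R^2-c_n-(1-c_n)\rho_p^2\}}{\sigma_n(\rho_p^2)}\to N(0,1)\tag{2.2}$$
in distribution, where
$$\sigma_n^2(x)=(1-c_n)(1-x)^2\{2c_n+(1-c_n)x(4+\kappa x)\}.$$
To obtain this form, pass to subsequences on which $\rho_p$ and $\kappa_1$ converge. Their parameters are then $\zeta_k=\kappa_0\rho^{2k-2}$ for $k\le4$ and $\zeta_5=\kappa_0\rho^8+\kappa_1\rho^4(1-\rho^2)^2$.

Define
$$r_n=\Big\{\frac{c_n\log n}{(1-c_n)n}\Big\}^{1/2},\qquad \tau_n(x)=\frac{r_n}{\max(x,r_n)},$$
and
$$m_n(x)=c_n+(1-c_n)r_n\Big\{\tau_n(x)+\frac1{\tau_n(x)}\Big\},\qquad s_n^2(x)=\sigma_n^2(x)-c_n(1-c_n)\tau_n^2(x).$$

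**Theorem 1.** *Under model (2.1) and Assumptions 1 to 3,*
$$\frac{\sqrt n\{R_\uparrow^2-m_n(\rho_p^2)\}}{s_n(\rho_p^2)}\to N(0,1)$$
*in distribution.*

When $\rho_p^2\le r_n$, and in particular under independence, the theorem reads
$$\sqrt n(R_\uparrow^2-c_n)-2\sqrt{c_n(1-c_n)\log n}\to N\{0,c(1-c)\}.\tag{2.3}$$
The maximization adds a divergent shift and halves the limiting variance. The limit involves neither the signal nor the laws of the latent components.

When $\rho_p^2\ge r_n$, the centering and the variance are
$$c_n+(1-c_n)\rho_p^2+\frac{c_n\log n}{n\rho_p^2}\qquad\text{and}\qquad\sigma_n^2(\rho_p^2)-\frac{c_n^2\log n}{n\rho_p^4}.$$
The additional bias persists well beyond $r_n$, which leads to a second threshold.

**Theorem 2.** *Under the assumptions of Theorem 1, $\sqrt n(R_\uparrow^2-R^2)\to0$ in probability if and only if $\sqrt n\rho_p^2/\log n\to\infty$.*

**Remark 2.** The set $\mathcal K$ contains vectors concentrated on the few most extreme responses. For these, $v'\mathbf Hv$ involves individual leverages, whose fluctuations depend on the latent distributions. Thus (2.3) cannot be obtained from a universal approximation of the whole process $v\mapsto v'\mathbf Hv$. The proof shows that this nonuniversal part does not affect the maximum.

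**Remark 3.** The bound on $m/n$ and the last condition of Assumption 2 enter only through (2.2). They are not needed for (2.3).

## 3. Inference When the Scale Is Unknown

By (2.3), a test that refers $R_\uparrow^2$ to the null limit of $R^2$ rejects a true hypothesis of independence with probability tending to one. The corrected statistic is
$$T_n=\frac{\sqrt n(R_\uparrow^2-c_n)}{\sqrt{c_n(1-c_n)}}-2\sqrt{\log n}.$$
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Write $s_{n,0}^2$ for $s_n^2$ with $\kappa=0$, and put
$$\mathcal I_n=\big\{x\in[0,1):\ n\{R_\uparrow^2-m_n(x)\}^2\le z_{\alpha/2}^2\,s_{n,0}^2(x)\big\}.$$

**Corollary 1.** *Let the assumptions of Theorem 1 hold.*

*(a) If $(\log n)^{1/4}(\rho_p^2/r_n-1)\to h\in[-\infty,\infty]$, then $\mathbb P(T_n>z_\alpha)\to\Phi(h_+^2-z_\alpha)$, where $h_+=\max(h,0)$. In particular, the test has asymptotic size $\alpha$.*

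*(b) If $\kappa\rho_p^4\to0$, then $\mathbb P(\rho_p^2\in\mathcal I_n)\to1-\alpha$.*

Part (b) covers normal components at all signal strengths allowed by Assumption 3, and general components when $\rho_p\to0$. Part (a) describes this particular test; we do not claim that $r_n$ is a detection limit for other rank tests.

To indicate the size of the effect, take $(n,p)=(228,100)$, as in the data example of Li and Hong (2024). Under independence, (2.3) centers the adjusted statistic $(R_\uparrow^2-c_n)/(1-c_n)$ at $2r_n\approx0.27$, rather than at zero. This figure is only a guide, because our error terms decay like powers of $\log n$. The theorems concern the global maximum over $\mathcal K$, and we do not study its computation.

## Appendix: Proofs

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_k$ for the $L^k$ norm. The vector $v_{\mathcal A}$ equals $v$ on $\mathcal A$ and zero elsewhere. Put
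$$\lambda=\sqrt{\log n},\qquad\theta=\lambda\rho_p^2/r_n,\qquad\tau=\tau_n(\rho_p^2),\qquad P=I-\mathbf{11}'/n.$$

Sections A.1 to A.3 reduce $R_\uparrow^2$ to a spiked quadratic form on $\mathcal K$. Section A.4 solves the Gaussian version of that problem, and Section A.5 removes normality.

### A.1. Moment bounds

By affine invariance, assume that $\boldsymbol\mu=0$, $\mathbf{AA}'=I_p$, and $\boldsymbol\gamma=(|\boldsymbol\gamma|,0,\ldots,0)'$. After sorting by $y$, the vectors $\mathbf w_i$ remain i.i.d. and independent of the responses.

Let $X$ have rows $s_i'=(1,(\mathbf{Aw}_i)')$, with coordinates numbered $0,\ldots,p$. A generic row is $s=a_0+\sum_{k\ge1}a_kw_k$, where $\sum_{k\ge0}a_ka_k'=I$. Define
$$S=I+X'X,\qquad\tilde H=XS^{-1}X'.$$
Let $S_i$ and $S_{ij}$ be $S$ with the indicated rows omitted.

Under $\mathbb P_t$, $0\le t\le1$, each row independently keeps its law with probability $t$, and otherwise has standard normal $w_k$. All bounds in this subsection are uniform in $t$. Rosenthal's inequality and Lemma B.26 of Bai and Silverstein (2010) give, for deterministic matrices $F$,
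$$\big\||Fs|\big\|_6\le C|F|,\qquad\|s'Fs-\operatorname{tr}F\|_3\le C|F|.\tag{A.1}$$

**Lemma 1.** *(a) Each moment of $n\|S_{12}^{-1}\|$ is bounded. Hence the same holds for $S_1$ and $S$.*

*(b) For deterministic $a$, both $\|a'S^{-1}s_1\|_4$ and $\|a'S_2^{-1}s_1\|_4$ are at most $C|a|/n$. Also, $\|\tilde H_{12}\|_4+\|\tilde H_{11}-c_n\|_3\le Cn^{-1/2}$.*

*(c) $ne_1'S^{-1}e_1=(1-c_n)^{-1}+O_P(n^{-1/2})$, where $e_1$ is the coordinate vector numbered 1.*

*Proof.* (a) Split the $n-2$ rows into groups of sizes $n_1=\lfloor(1+c)n/2\rfloor$ and $n_2\asymp n$. Let $S^{(1)}=\sum s_is_i'$ over the first group. By Theorem 1.1 of Bai and Zhou (2008), the Marčenko–Pastur law holds for independent isotropic rows with $\mathbb E(s'Fs-\operatorname{tr}F)^2=o(n^2)$ for all $F$ of bounded operator norm. This applies by (A.1), with limiting ratio less than one.

Thus, for some $a>0$, the number $N$ of eigenvalues of $S^{(1)}$ below $an$ has mean $o(n)$. Replacing one row changes $N$ by at most one. For fixed $\eta>0$, McDiarmid's inequality gives $N\le\eta^2n$ outside an event of exponentially small probability.

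Condition on such a first group, and let $\mathcal D=\{u:|u|=1,\ u'S^{(1)}u\le a\eta^2n\}$. We apply the small-ball method (Koltchinskii and Mendelson (2015)) to the second group. Every $u\in\mathcal D$ is within $\eta$ of a fixed $N$-dimensional space. Hence, for independent random signs $\varepsilon_i$,
$$\mathbb E\sup_{u\in\mathcal D}\Big|\sum_i\varepsilon_is_i'u\Big|\le\sqrt{nN}+\eta\sqrt{n(p+1)}\le2\eta n.$$
The Paley–Zygmund inequality gives $\mathbb E\min(|s'u|,1)\ge a'>0$. By symmetrization, contraction, and McDiarmid's inequality,
$$\inf_{u\in\mathcal D}\sum_i\min(|s_i'u|,1)\ge a'n_2-9\eta n\ge\eta n$$
for small $\eta$, again with exponentially small failure probability. Then $\lambda_{\min}(S_{12})\ge\min(a,1)\eta^2n$. Since $\|S_{12}^{-1}\|\le1$ always, (a) follows.

(b) The Sherman–Morrison formula gives $|a'S^{-1}s_1|\le|a'S_1^{-1}s_1|$, its analogue for $S_2$, and $|\tilde H_{12}|\le|s_1'S_{12}^{-1}s_2|$. Apply (a) and (A.1).

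Next, $\tilde H_{11}=q/(1+q)$ with $q=s_1'S_1^{-1}s_1$, and $|\operatorname{tr}S_1^{-1}-\operatorname{tr}S^{-1}|\le\|S_1^{-1}\|$. Every $\tilde H_{ii}$ is therefore within $Cn^{-1/2}$ in $L^3$ of the same variable $\operatorname{tr}S^{-1}/(1+\operatorname{tr}S^{-1})$. So is their average, which equals $(p+1-\operatorname{tr}S^{-1})/n$.

(c) We have
$$1-e_1'S^{-1}e_1=\sum_i(1-\tilde H_{ii})(e_1'S_i^{-1}s_i)(s_i'e_1),\qquad 0\le e_1'(S_i^{-1}-S^{-1})e_1\le(e_1'S_i^{-1}s_i)^2.$$
Taking expectations and using (b) gives $n(1-c_n)\mathbb Ee_1'S^{-1}e_1=1+O(n^{-1/2})$. The Efron–Stein inequality gives $\mathrm{Var}(e_1'S^{-1}e_1)\le Cn^{-3}$. ∎

**Lemma 2.** *Let the deterministic vectors $u,\tilde u$ have norms and coordinate sums at most one in absolute value. If $(z_j)$ is exchangeable and $(z_{jl})_{j\ne l}$ is jointly exchangeable, then*
$$\Big\|\sum_ju_jz_j\Big\|_k\le C\|z_1\|_k\quad(k=2,4),\qquad\Big\|\sum_{j\ne l}u_j\tilde u_lz_{jl}\Big\|_4\le C\|z_{12}\|_4.$$

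*Proof.* Expand the power and group the terms by their pattern of equal indices. Within a group, the mixed moment of the $z$'s is constant, and Hölder's inequality bounds it. By inclusion–exclusion, its coefficient is a fixed polynomial in the sums $\sum_ju_j^a\tilde u_j^b$, $a+b\ge1$. Each of these sums has absolute value at most one. ∎

Define
$$B=\Big\{\frac n{c_n(1-c_n)}\Big\}^{1/2}P(\tilde H-c_nI)P,\qquad \mathbf h=nPXS^{-1}e_1.$$
Apply Lemmas 1(b) and 2, using the triangle inequality for the diagonal of $\tilde H$. For all deterministic unit vectors $u,\tilde u$, this gives
$$\|u'B\tilde u\|_3\le C,\qquad\|u'\mathbf h\|_3\le C.\tag{A.2}$$

### A.2. Discretization

Let $i^*=\min(i,n+1-i)$ and $j_1=\lfloor\log_2n\rfloor-2$. The *base intervals* are the two components of $\{2^j\le i^*<2^{j+1}\}$ for each $0\le j<j_1$, together with $\{i^*\ge2^{j_1}\}$. A monotone unit vector satisfies $|v_i|\le(i^*)^{-1/2}$. It is therefore bounded by $(8/|I|)^{1/2}$ on a base interval $I$ with $|I|$ elements.

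Bisect the base intervals $\ell$ times, as evenly as possible, leaving singletons intact. Let $\Pi_\ell$ average over the resulting cells.

**Lemma 3.** *Fix $J$ base intervals. Let $\mathcal V$ consist of the vectors supported on their union that are monotone and bounded by $(8/|I|)^{1/2}$ on each such interval $I$. For any random matrix $B$ satisfying (A.2),*
$$\mathbb E\sup_{v,\tilde v\in\mathcal V}|v'B\tilde v|\le CJ^3,\qquad\mathbb E\sup_{v,\tilde v\in\mathcal V}|v'(B-\Pi_\ell B\Pi_\ell)\tilde v|\le CJ^32^{-\ell/6}.$$
*The same bounds hold for $v'\mathbf h$ and $v'(I-\Pi_\ell)\mathbf h$, for any random vector $\mathbf h$ satisfying (A.2).*

*Proof.* Expand in the orthonormal Haar basis of the bisections, counting the normalized indicators of the base intervals as level $-1$. Level $k$ contains at most $CJ2^k$ vectors.

A cell of $I$ that is split at level $k\ge0$ has at most $2|I|2^{-k}$ elements. Its Haar coefficient is at most the square root of this number times the oscillation of $v$ on the cell. By monotonicity, these oscillations sum to at most $2(8/|I|)^{1/2}$ within $I$. The coefficients at level $k$ thus have absolute sum at most $CJ2^{-k/2}$.

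By (A.2), the largest absolute entry of $B$ between levels $k$ and $k'$ has mean at most $C(J^22^{k+k'})^{1/3}$. This pair of levels therefore contributes at most $CJ^32^{-(k+k')/6}$. Sum over all pairs, or over those with $\max(k,k')\ge\ell$. The linear case uses a single sum. ∎

Set $j_0=\lceil(\log\log n)^2\rceil$, and define the extreme indices, the tails, and the middle by
$$\mathcal E=\{i^*<2^{j_0}\},\qquad\mathcal T=\{i^*<2^{j_1-j_0}\},\qquad\mathcal M=\mathcal T^c.$$
Each tail has $n_0=2^{j_1-j_0}-1$ elements, and $\mathcal E\subset\mathcal T$ for large $n$.

Choose $L$ with $2^L\asymp(\log n)^{19}$, and write $\bar v=\Pi_Lv$. Let the columns of $U$ be the normalized indicators of the $D=O\{(\log n)^{20}\}$ cells at level $L$. The cells outside $\mathcal E$ are longer than any fixed power of $\log n$. By Lemma 3, replacing vectors of $\mathcal K$ by their averaged versions changes $v'B\tilde v$ and $v'\mathbf h$ by $o_P(1)$, uniformly.

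### A.3. Reduction to a spiked quadratic form

Let $\mathbf t=(\phi_0(y_i))_{i\le n}$ and $v_0=P\mathbf t/|P\mathbf t|\in\mathcal K$. With probability tending to one,
$$\big||P\mathbf t|^2/n-1\big|\le n^{-1/3},\qquad\sum_iv_{0i}^6\le n^{-2}\log n.$$
We condition on responses with these properties. By Hölder's inequality,
$$\delta_n=|v_{0,\mathcal T}|+(2n_0/n)^{1/2}$$
then tends to zero faster than every negative power of $\log n$. Chebyshev's sum inequality gives $v'v_0\ge0$ for $v\in\mathcal K$.

**Lemma 4.** *Uniformly in $v\in\mathcal K$,*
$$\frac{\sqrt n(v'\mathbf Hv-c_n)}{\sqrt{c_n(1-c_n)}}=v'Bv+\hat\theta(v'v_0)^2+(v'v_0)(\alpha_1v'\mathbf h+\alpha_2v'Bv_0)+o_P(1),\tag{A.3}$$
*where $\hat\theta=\theta\{1+O_P(n^{-1/3})\}$ and $\alpha_1,\alpha_2=O_P(\rho_p)$ do not depend on $v$.*

*Proof.* By Lemma 1(a), $X$ has full rank with probability tending to one, and its hat matrix is within $\|S^{-1}\|=O_P(n^{-1})$ of $\tilde H$. Let $H_2$ project onto the centered columns $2,\ldots,p$. The residual of column 1 on all the other columns is
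$$\epsilon=\frac{X(X'X)^{-1}e_1}{e_1'(X'X)^{-1}e_1}.$$
Since $(X'X)^{-1}-S^{-1}=(X'X)^{-1}S^{-1}$, Lemma 1 gives
$$|\epsilon|^2=n(1-c_n)+O_P(\sqrt n),\qquad\big|\epsilon-|\epsilon|^2\mathbf h/n\big|=O_P(n^{-1/2}).$$
The centered hat matrix of $X$ is $H_2+\epsilon\epsilon'/|\epsilon|^2$. Lemma 3 therefore yields, uniformly on $\mathcal K^2$,
$$v'H_2\tilde v=c_nv'\tilde v+\{c_n(1-c_n)/n\}^{1/2}v'B\tilde v+O_P(n^{-1}\log^6n).$$

The signal changes only column 1. Hence $\mathbf H=H_2+dd'/|d|^2$, where $d=\epsilon+\nu(I-H_2)v_0$ and $\nu=|\boldsymbol\gamma||P\mathbf t|=O(\rho_p\sqrt n)$. We have $|d|^2=(1-c_n)(n+\nu^2)+O_P(\sqrt n)$ and
$$v'd=\nu(1-c_n)v'v_0+\frac{|\epsilon|^2}nv'\mathbf h-\nu\Big\{\frac{c_n(1-c_n)}n\Big\}^{1/2}v'Bv_0+O_P(n^{-1/2}\log^6n).$$
The second and third terms are uniformly $O_P(\log^3n)$. Square, divide by $|d|^2$, and use $\nu^2/(n+\nu^2)=\rho_p^2\{1+O(n^{-1/3})\}$. ∎

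### A.4. The Gaussian problem

A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Let $G$ be such a matrix of order $n$. Define
$$M_\beta(G)=\max_{v\in\mathcal K}\{v'Gv+\theta(v'v_0)^2+\beta|v_{\mathcal E}|^2\},\qquad b=\sqrt\lambda.$$
The term in $\beta$ will absorb the nonuniversal entries mentioned in Remark 2.

**Proposition 1.** *If $\theta\le(\log n)^{50}$ and $\beta\in\{-2b,0,2b\}$, then*
$$\frac{M_\beta(G)-\lambda(\tau+\tau^{-1})}{\sqrt{2-\tau^2}}\to N(0,1)\tag{A.4}$$
*in distribution.*

*Proof.* We bound the maximum from above in mean and from below in distribution. The two bounds have the same mean up to $o(1)$.

*Step 1: the upper bound.* Let $g\sim N(0,I_n)$. For unit vectors, $\mathbb E(v'Gv-\tilde v'G\tilde v)^2\le4|v-\tilde v|^2$. As in Montanari and Richard (2016), the Sudakov–Fernique inequality gives
$$\mathbb EM_{2b}(G)\le\mathbb E\max_{v\in\mathcal K}\{2g'v+\theta(v'v_0)^2+2b|v_{\mathcal E}|^2\}.\tag{A.5}$$

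Let $Y_0$ and $Y_1$ be the norms of the isotonic regressions of $g$ on the index sets $\mathcal E$ and $\mathcal T\setminus\mathcal E$. On $k$ indices, such a squared norm is a chi-square mixture whose degrees of freedom are a sum of independent Bernoulli$(1/j)$ variables, $j\le k$ (Barlow et al. (1972)). Let $Y_2=|\Pi_\ell g_{\mathcal M}|$, with $2^\ell\asymp\sqrt\lambda$. Then
$$\mathbb EY_0^2=O(j_0),\qquad\mathbb EY_1^2=\lambda^2+O(j_0),\qquad\mathbb EY_2^2=o(\lambda),$$
and each $Y_k^2$ has variance at most three times its mean. Thus $\Delta=(2Y_0^2+Y_1^2+Y_2^2-\lambda^2)/\lambda$ satisfies $\mathbb E\Delta\to0$ and $\mathbb E\Delta^2=O(1)$.

Write $v=av_0+u$, where $u\perp v_0$ and $a=(1-|u|^2)^{1/2}$. On $\mathcal T$, the vector $v$ is monotone and $|(v-u)_{\mathcal T}|\le\delta_n$. On $\mathcal M$, Lemma 3 applies to $v$ and $v_0$ with $J=2j_0+1$. Hence
$$g'u\le Y_0|u_{\mathcal E}|+Y_1|u_{\mathcal T\setminus\mathcal E}|+Y_2|u_{\mathcal M}|+o_{L^1}(1),$$
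with a remainder that does not depend on $v$. Also, $2b|v_{\mathcal E}|^2\le4b|u_{\mathcal E}|^2+o(1)$.

For $u\ne0$, use
$$2Y_0x\le\frac{2|u|Y_0^2}\lambda+\frac{\lambda x^2}{2|u|},\qquad2Y_kx\le\frac{|u|Y_k^2}\lambda+\frac{\lambda x^2}{|u|}\quad(k=1,2),\qquad4b\le\frac\lambda{2|u|}.$$
Together with $\theta\le\lambda/\tau$, these bound the expression maximized in (A.5) by
$$(\lambda/\tau)(1-|u|^2)+(2\lambda+\Delta)|u|+2a\,g'v_0+o_{L^1}(1).$$
This bound also holds for $u=0$. Put $x=\big||u|-\tau\big|\le1$. Since $|a-\sqrt{1-\tau^2}|\le\sqrt{2x}$, the bound is at most
$$\lambda(\tau+\tau^{-1})+\tau\Delta+2\sqrt{1-\tau^2}\,g'v_0+\{(|\Delta|+3|g'v_0|)\sqrt x-\lambda x^2\}+o_{L^1}(1).$$
The term in braces is at most $\lambda^{-1/3}(|\Delta|+3|g'v_0|)^{4/3}$. Therefore
$$\mathbb EM_{2b}(G)\le\lambda(\tau+\tau^{-1})+o(1).\tag{A.6}$$

*Step 2: separating the signal from the tails.* Let $e=v_{0,\mathcal M}/|v_{0,\mathcal M}|$, and let $\mathcal C$ be the cone of nondecreasing vectors that vanish on $\mathcal M$. Set
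$$M'=\max\{w'Gw+\theta a^2:\ w=ae+u,\ a\ge0,\ u\in\mathcal C,\ |w|=1\}.$$
For such a $w$, the vector $\tilde v=av_0+Pu$ is a positive multiple of an element of $\mathcal K$. The difference $z=\tilde v-w$ lies in the fixed space spanned by $v_0-e$ and $\mathbf 1$. Moreover, $|z|\le2\delta_n$ and $|\tilde v'v_0-a|\le\delta_n$.

Expand $w'Gw=\tilde v'G\tilde v-2z'G\tilde v+z'Gz$ and apply Lemma 3. This gives
$$\mathbb E\{M'-M_0(G)\}_+\le C\delta_n(\theta+\log^3n)\to0.\tag{A.7}$$

*Step 3: comparison with a matrix of random order.* Regard $\mathcal C$ as a polyhedral cone in $\mathbb R^{\mathcal T}$. For a face $F$ with linear span $W$, let $N_F\subset W^\perp$ be its normal cone. Let $\omega_F$ be the product of the standard Gaussian measures of $F$ in $W$ and of $N_F$ in $W^\perp$. The numbers
$$\mathbb P(V=k)=\sum_{\dim F=k}\omega_F$$
are the conic intrinsic volumes of $\mathcal C$, and define a random variable $V$.

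The cone $\mathcal C$ is isometric to a product of two copies of $\{0\le u_1\le\cdots\le u_{n_0}\}$. The intrinsic volumes of each copy have generating function $\prod_{j\le n_0}(z+2j-1)/(2j)$ (Kabluchko, Vysotsky and Zaporozhets (2017)). Thus $V$ is a sum of independent Bernoulli variables, with mean and variance $\lambda^2+O(j_0)$.

Let $\Lambda_k$ be the largest eigenvalue of a GOE matrix of order $k+1$ with $\theta$ added to its first diagonal entry. We claim that
$$\mathbb P(M'<x)\le\sum_k\mathbb P(V=k)\,\mathbb P(\Lambda_k<x),\qquad x\in\mathbb R.\tag{A.8}$$
The proof counts local maxima face by face, using the decomposition behind the chi-bar-square distribution.

Put $Q=xI-G_{\mathcal{TT}}$ and $g=(Ge)_{\mathcal T}$. Then $g$ is standard normal on $\mathbb R^{\mathcal T}$, and $Q$, $g$, and $e'Ge$ are independent. On $\{M'<x\}$, we have $u'Qu>0$ for all nonzero $u\in\mathcal C$, and
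$$2g'u-u'Qu<x-\theta-e'Ge,\qquad u\in\mathcal C.$$
The left side therefore attains its maximum at a point $u^*$ in the relative interior of some face $F$. The block $Q_{WW}$ is almost surely nonsingular. The first- and second-order conditions then give
$$Q_{WW}\succ0,\qquad g_W'Q_{WW}^{-1}g_W<x-\theta-e'Ge,\tag{A.9}$$
$$u^*=Q_{WW}^{-1}g_W\in F,\qquad g_{W^\perp}-Q_{W^\perp W}u^*\in N_F.\tag{A.10}$$

Now fix $F$. By the Schur complement criterion, (A.9) has probability $\mathbb P(\Lambda_{\dim F}<x)$. Separate orthogonal transformations of $W$ and $W^\perp$ preserve both the law of $(Q,g)$ and the event (A.9). They act separately on the two vectors in (A.10), each of which is almost surely nonzero unless its space is trivial. Averaging over these transformations shows that (A.9) and (A.10) hold together with probability $\omega_F\mathbb P(\Lambda_{\dim F}<x)$. Summing over $F$ proves (A.8).

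*Step 4: the lower bound.* We use the tridiagonal model of Dumitriu and Edelman (2002), which accommodates the spike as in Bloemendal and Virág (2013). In this model, $\Lambda_k$ is the top eigenvalue of a matrix with diagonal $\theta I(j=0)+\sqrt2\xi_j$, $0\le j\le k$, and off-diagonal $\chi_k,\ldots,\chi_1$. The entries are independent, and $\xi_j\sim N(0,1)$.

Choose a unit test vector $f$ as follows. If $\tau\le1-\lambda^{-2/3}$, then $\theta=\lambda/\tau$, and we take $f_j\propto\tau^j$ for $0\le j\le\lambda$. Otherwise, take $f_j=(2/l)^{1/2}\sin(\pi j/l)$ for $0\le j\le l=\lceil\lambda^{2/3}\rceil$. In the second case, $\sum f_jf_{j+1}=\cos(\pi/l)$ and $\lambda(\tau+\tau^{-1})=2\lambda+o(1)$. In both cases, direct summation gives
$$\theta f_0^2+2\lambda\sum f_jf_{j+1}=\lambda(\tau+\tau^{-1})+o(1),\qquad\sum f_jf_{j+1}=\tau+o(1),$$
$$\sum jf_jf_{j+1}=o(\lambda),\qquad\sum(f_j^4+f_j^2f_{j+1}^2)=1-\tau^2+o(1).$$

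Take $V$ independent of the matrices. The event $\{V<\lambda^2/2\}$ has probability at most a negative power of $n$. On this event, use $\Lambda_V\ge\sqrt2\xi_0$; its contribution below is $o_{L^1}(1)$. On the complement,
$$\Lambda_V\ge\theta f_0^2+\sqrt2\sum\xi_jf_j^2+2\sum\chi_{V-j}f_jf_{j+1}.$$
By quantile coupling, $\chi_k-\sqrt k$ is within $o(1)$ in $L^2$ of an $N(0,1/2)$ variable as $k\to\infty$. Also, $|\sqrt{V-j}-\sqrt V|\le Cj/\lambda$. The right side therefore equals
$$\lambda(\tau+\tau^{-1})+2\tau(\sqrt V-\lambda)+\sqrt{2(1-\tau^2)}\,\xi+o_{L^1}(1),$$
where $\xi\sim N(0,1)$ is independent of $V$. The variable $2(\sqrt V-\lambda)$ is bounded in $L^2$ and asymptotically standard normal.

By (A.7) and (A.8), there is consequently a coupling with a standard normal $Z$ such that
$$M_{2b}(G)\ge M_0(G)\ge\lambda(\tau+\tau^{-1})+\sqrt{2-\tau^2}\,Z+o_{L^1}(1).$$
By (A.6), both inequalities have gaps tending to zero in $L^1$. Finally, $M_\beta$ is nondecreasing and convex in $\beta$, so $0\le M_0-M_{-2b}\le M_{2b}-M_0$. ∎

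### A.5. Removing normality

Let $\mathbb E_t$ denote expectation under $\mathbb P_t$.

**Proposition 2.** *Let $F_n$ be uniformly bounded and uniformly Lipschitz functions of a $D\times D$ matrix. Suppose that they do not depend on the entries whose row and column cells both lie in $\mathcal E$. Then*
$$\mathbb E_1F_n(U'BU)-\mathbb EF_n(U'PGPU)\to0.$$

*Proof. Step 1: Gaussian rows.* Let the columns of $O$ be an orthonormal basis of the range of $PU$. Under $\mathbb P_0$, the compression of the hat matrix of $X$ to this space is distributed as
$$(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}.$$
Here $W_1$ and $W_2$ are independent standard Wishart matrices of order $D-1$, with $p$ and $n-1-p$ degrees of freedom.

If such a matrix $W$ has $k$ degrees of freedom and $D^3/k\to0$, then the total variation distance between $(W-kI)/\sqrt k$ and the GOE tends to zero (Jiang and Li (2015); Bubeck et al. (2016)). Expanding the inverse square roots gives a coupling with independent GOE matrices $G_1,G_2$ such that
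$$\big|O'BO-\sqrt{1-c_n}\,G_1+\sqrt{c_n}\,G_2\big|=O_P(D^3n^{-1/2}).$$
This proves the assertion with $\mathbb E_0$ in place of $\mathbb E_1$.

*Step 2: interpolation.* The matrix $U'BU$ is an affine function of $T=\sqrt n\,U'P(I-\tilde H)PU$. Regard $F_n$ as a function of $T$, and convolve it with a Gaussian of standard deviation $D^{-2}$ in each entry. The resulting function $F$ differs from it by $O(1/D)$ and ignores the same entries. Its first three derivatives are $O(D^4)$.

Mixture interpolation, as in Knowles and Yin (2017), gives
$$\frac d{dt}\mathbb E_tF(T)=\sum_i\mathbb E_t\big\{\mathbb E_i^{(1)}F(T)-\mathbb E_i^{(0)}F(T)\big\}.\tag{A.11}$$
Here $\mathbb E_i^{(1)}$ and $\mathbb E_i^{(0)}$ integrate row $i$ under the IC and Gaussian laws, respectively. We write $\mathbb E_i$ for either.

Let $U_j'$ be row $j$ of $U$. Put $\mu_j=|U_j|$, $\bar U=U'\mathbf 1/n$, and $u_j=U_j-\bar U$. Then
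$$n^{-1/2}\le\mu_j\le1,\qquad\sum_j\mu_j^2=D,\qquad|\bar U|=n^{-1/2}.$$
Fix $i$, and define
$$\Gamma=S_i^{-1}\sum_{j\ne i}s_ju_j',\qquad z=\bar U+\Gamma's_i=b_0+\sum_{k\ge1}b_kw_k,\qquad r=U_i-z,$$
where $b_k=\Gamma'a_k$ for $k\ge1$. Let $q=s_i'S_i^{-1}s_i$ and $\bar q=\operatorname{tr}S_i^{-1}$. The Sherman–Morrison formula gives
$$T=T_i+\frac{\sqrt n\,rr'}{1+q}=T(z)+\sqrt n\,\eta\,rr',$$
where $T_i$ does not involve row $i$, and
$$T(z)=T_i+\frac{\sqrt n\,(U_i-z)(U_i-z)'}{1+\bar q},\qquad\eta=\frac1{1+q}-\frac1{1+\bar q}.$$

In the rest of the proof, $\lesssim$ hides a factor $C\{D(1+n\|S_i^{-1}\|)\}^C$. By Lemma 1(a), each $L^k$ norm of this factor is $O(D^C)$. Since $\|\Gamma\|^2\le\|S_i^{-1}\|$, (A.1) gives
$$\sum_{k\ge0}|b_k|^2\lesssim n^{-1},\qquad\mathbb E_i|z|^6\lesssim n^{-3},\qquad\mathbb E_i|q-\bar q|^3\lesssim n^{-3/2}.\tag{A.12}$$
Also, $|\eta|\le\min(1,|q-\bar q|)$.

*Step 3: the term $F(T(z))$.* Its third derivative in $z$ is $\lesssim n^{3/2}|r|^3+n|r|$. Replace the $w_k$ by normal variables one at a time. Taylor's formula, (A.12), and the sixth-moment bound give
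$$\big|(\mathbb E_i^{(1)}-\mathbb E_i^{(0)})F(T(z))\big|\lesssim(n^{3/2}\mu_i^3+n\mu_i)\sum_{k\ge1}|b_k|^3\lesssim n^{3/2}\mu_i^2\sum_{k\ge1}|b_k|^3.$$
Now $b_k=\sum_{j\ne i}u_j\,a_k'S_i^{-1}s_j$. Lemmas 1(b) and 2, applied to each coordinate, give $\big\||b_k|\big\|_4\le C\sqrt D|a_k|/n$. Since $\sum_{k\ge1}|a_k|^3\le p$, these terms contribute $O(D^Cn^{-1/2})$ to (A.11).

*Step 4: the remainder for $i\in\mathcal E$.* The function $F$ ignores the direction $U_iU_i'$. Hence
$$\mathbb E_i|F(T)-F(T(z))|\lesssim\sqrt n\,\mathbb E_i|\eta|(|z|+|z|^2)\lesssim n^{-1/2}.$$

*Step 5: the remainder for $i\notin\mathcal E$.* We have $|T(z)-T(0)|\le\sqrt n|z|(2\mu_i+|z|)$. Therefore
$$F(T)-F(T(z))=\sqrt n\,\eta\,\langle\nabla F(T(0)),rr'\rangle+\mathcal R,$$
where, by (A.12) and Hölder's inequality,
$$\mathbb E_i|\mathcal R|\lesssim n\mathbb E_i|\eta||z|(\mu_i+|z|)^3+n\mu_i^4\mathbb E_i\eta^2+n\mathbb E_i|\eta||z|^4\lesssim\mu_i^3.$$
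Further, $|\eta+(q-\bar q)/(1+\bar q)^2|\le(q-\bar q)^2$, and $\sqrt n\,\mathbb E_i(q-\bar q)^2|r|^2\lesssim\mu_i^3$. Because $\nabla F(T(0))$ does not involve row $i$, it remains to bound $\sqrt n\,\mathbb E_i(q-\bar q)rr'$.

Put $Q_{kl}=a_k'S_i^{-1}a_l$ and $z_0=z-b_0$. With sums over $k,l\ge1$, independence gives
$$\mathbb E_i(q-\bar q)z_0=2\sum Q_{0k}b_k+\Gamma'\boldsymbol\ell,\qquad\boldsymbol\ell=\sum Q_{kk}(\mathbb E_iw_k^3)a_k,$$
$$\mathbb E_i(q-\bar q)z_0z_0'=2\sum Q_{kl}b_kb_l'+\sum\{2Q_{0k}\mathbb E_iw_k^3+Q_{kk}(\mathbb E_iw_k^4-3)\}b_kb_k'.$$
Since $\|Q\|=\|S_i^{-1}\|$, the second expression has norm $\lesssim n^{-2}$, and $|\sum Q_{0k}b_k|\lesssim n^{-3/2}$.

The skewness term $\Gamma'\boldsymbol\ell$ requires exchangeability. The vector $\boldsymbol\ell$ is a symmetric function of the rows $j\ne i$, and $|\boldsymbol\ell|^2\le C|S_i^{-1}|^2$. Thus the variables $s_j'S_i^{-1}\boldsymbol\ell$, $j\ne i$, are exchangeable. Their squares sum to at most $\boldsymbol\ell'S_i^{-1}\boldsymbol\ell$, which has mean $O(n^{-2})$. Lemma 2 gives $\big\||\Gamma'\boldsymbol\ell|\big\|_2\le C\sqrt Dn^{-3/2}$.

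Now write $r=(U_i-b_0)-z_0$. After averaging over the other rows, the remaining term is $O(D^C\mu_i/n)$, and hence $O(D^C\mu_i^3)$.

Combining Steps 3 to 5, the derivative (A.11) is bounded in absolute value, uniformly in $t$, by
$$CD^C\Big(2^{j_0}n^{-1/2}+\max_{i\notin\mathcal E}\mu_i\Big).$$
This tends to zero, because the cells outside $\mathcal E$ are longer than any power of $\log n$. ∎

### A.6. Proofs of the main results

**Proof of Theorem 1.** By passing to subsequences, it suffices to treat two cases.

*Case 1: $\theta\le(\log n)^{50}$.* Here $\rho_p\log^3n\to0$, so Lemmas 3 and 4 give
$$\frac{\sqrt n(R_\uparrow^2-c_n)}{\sqrt{c_n(1-c_n)}}=M_0(B)+o_P(1).$$
Define
$$\Psi_\beta(B)=\max_{v\in\mathcal K}\{\bar v'B\bar v-\bar v_{\mathcal E}'B\bar v_{\mathcal E}+\theta(v'v_0)^2+\beta|v_{\mathcal E}|^2\}.$$
This is a 1-Lipschitz function of $U'BU$ that ignores the entries specified in Proposition 2.

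The restriction of $\bar v$ to $\mathcal E$ is monotone, with the same values of $i^*$. Lemma 3 with $J=2j_0$ thus applies to $\bar v_{\mathcal E}/|\bar v_{\mathcal E}|$. As $j_0^3=o(b)$, with probability tending to one,
$$|\bar v_{\mathcal E}'B\bar v_{\mathcal E}|\le b|\bar v_{\mathcal E}|^2\le b|v_{\mathcal E}|^2\qquad\text{for all }v\in\mathcal K.$$
The same holds with $PGP$ in place of $B$. Consequently, up to $o_P(1)$ terms,
$$\Psi_{-b}(B)\le M_0(B)\le\Psi_b(B),\qquad M_{-2b}(G)\le\Psi_{\pm b}(PGP)\le M_{2b}(G).$$
By Proposition 1, both $\Psi_{\pm b}(PGP)$ have the limit (A.4). By Proposition 2, applied with bounded Lipschitz test functions, so do $\Psi_{\pm b}(B)$. Hence $M_0(B)$ has this limit too. The result follows from $\lambda\{c_n(1-c_n)/n\}^{1/2}=(1-c_n)r_n$ and $\sigma_n^2(\rho_p^2)\to2c(1-c)$.

*Case 2: $\theta>(\log n)^{50}$.* Let $\hat v$ maximize $v'\mathbf Hv$ on $\mathcal K$. Let $Z(v)$ be the sum of the first and third terms on the right of (A.3). Lemma 3 gives $\sup_{\mathcal K}|Z|=O_P(\log^3n)$. Comparing $\hat v$ with $v_0$ in (A.3) yields
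$$1-(\hat v'v_0)^2=O_P\{(\log n)^{-47}\}.$$
Since $\hat v'v_0\ge0$, we obtain $|\hat v-v_0|=O_P\{(\log n)^{-23}\}$.

By (A.2), $|U'BU|+|U'\mathbf h|=O_P(D)$. Discretization then gives
$$|Z(\hat v)-Z(v_0)|\le O_P(D)|\hat v-v_0|+o_P(1)=o_P(1).$$
As $R^2=v_0'\mathbf Hv_0$, (A.3) implies $0\le\sqrt n(R_\uparrow^2-R^2)\le o_P(1)$. This also holds without conditioning on the responses. In the present case $\lambda\tau\to0$, so (2.2) completes the proof. ∎

**Proof of Theorem 2.** Suppose that $\sqrt n\rho_p^2/\log n\to\infty$. Let $A_n\ge A_n'$ be $R_\uparrow^2$ and $R^2$, both standardized as in (2.2). By Theorem 1 and (2.2), both converge to $N(0,1)$. Thus $\mathbb E(\arctan A_n-\arctan A_n')\to0$. The integrand is nonnegative and both sequences are tight, so $A_n-A_n'\to0$ in probability.

Conversely, the centerings in Theorem 1 and (2.2), multiplied by $\sqrt n$, differ by at least
$$\frac{c_n\log n}{\sqrt n\max(\rho_p^2,r_n)}.$$
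This is bounded away from zero along any subsequence on which $\sqrt n\rho_p^2/\log n$ is bounded. The two CLTs then rule out $\sqrt n(R_\uparrow^2-R^2)\to0$. ∎

**Proof of Corollary 1.** By Theorem 1, $T_n$ is asymptotically normal with center $\lambda(1-\tau)^2/\tau$ and bounded variance. Under the condition in (a), this center tends to $h_+^2$, and the variance tends to one if $h<\infty$. Part (b) follows from Theorem 1 and $s_{n,0}(\rho_p^2)/s_n(\rho_p^2)\to1$. ∎
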